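\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage[shortlabels]{enumitem}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\mJ}{\mathcal{J}}
\newcommand{\mS}{\mathcal{S}}
\newcommand{\mX}{\mathcal{X}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\pagestyle{plain}

\title{From Cutoffs to Global Returns: Point Identification in Roy Models with Rank-Order Lists}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{center}
\textbf{Abstract}
\end{center}

An admission cutoff reveals the return to a university program only for students at its margin. We show that rank-order lists carry this information to all other students in a multi-sector Roy model. Students list all acceptable programs truthfully. Utilities are unknown smooth functions of observed characteristics, plus shocks that are independent of those characteristics and have an unknown joint distribution. Expected earnings gains are proportional to utility net of a nonpecuniary term with finitely many unknown parameters. Under continuity and two rank conditions on observables, the mean effect of every reform that uses only existing budget sets is point identified. Two continuous characteristics suffice for any number of programs, and no instrument or large support is needed. Reforms that create new budget sets are also identified if each program's application share approaches zero somewhere. With a common admission score and application shares bounded away from zero and one, such reforms are never point identified, and we give finite bounds. A variant lets the distribution of the shocks vary with the admission score. It requires two further characteristics and vanishing application shares, and it identifies the value of every budget set at every program's cutoff.

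\section{Introduction}

Centralized admission systems sort students by cutoffs \citep{AL2016}, and comparisons across these cutoffs have produced much of the credible evidence on the returns to institutions and fields of study \citep{HNZ2013,KLM2016}. Such comparisons also identify the equilibrium effect of a marginal reform \citep{AR2025}. Affirmative action and sizable changes in capacity are not marginal. They admit students far below a cutoff, whose outcomes in the program are never observed, and they displace students far above it.

\citet{BHLMR2026}, henceforth BHLMR, propose to reach these students through their rank-order lists. In a Roy model a list orders a student's potential outcomes, including those in programs she cannot enter. BHLMR turn this ordering into bounds on the effects of reforms. An ordering gives the sign of each student's gain but says nothing about its size. When grades are continuous, the cutoffs have probability zero, so the causal effects identified there do not enter the sharp bounds of their Theorem~3. If outcomes are unbounded in both directions and a reform has both winners and losers, those bounds leave its mean effect unrestricted. Stochastic monotonicity narrows their bounds. The question remains whether lists can transfer the \emph{magnitude} of a local effect to the rest of the population.

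We show that they can. In our model the utility of program $j$ is $\mu_j(S)+\eps_j$, where $S$ collects grades and other characteristics and $\eps$ is independent of $S$. The expected earnings gain from a listed program is proportional to its utility, net of a nonpecuniary term known up to finitely many parameters. The functions $\mu_j$ and the joint distribution of $\eps$ are unknown. Identification faces three obstacles. Every characteristic may affect every utility and every outcome, so there is no instrument. Outcomes in a program are missing on one whole side of its cutoff. Finally, with $J$ programs and two characteristics, $\mu(S)$ moves on a two-dimensional surface in $\R^J$, so the usual strategy of tracing out the distribution of $\eps$ is unavailable.

The argument has three steps. First, the lists reveal what students would choose from every menu of programs, feasible or not. The symmetry of substitution effects on menus of one and two programs determines $\mu$ up to location and a common scale (Theorem~\ref{thm:lists}). Second, the envelope theorem turns the choice shares on any menu into the gradient of that menu's value with respect to $S$. This leaves one constant of integration per menu, together with the parameters that convert utility into earnings. Third, the regression discontinuities determine those parameters and serve as boundary conditions. The lists thus give the slope of the causal effect everywhere, and the cutoffs give its level.

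Our main result, Theorem~\ref{thm:main}, holds under continuity and two rank conditions on observables. It identifies, at every value of $S$, the mean effect of replacing one budget set by another, provided that each is faced by some students under the status quo. If each program is rarely listed by some group of students, it identifies the value of all $2^J$ budget sets. Theorem~\ref{thm:common} gives the exact reach of the method when there is a common admission score and application shares stay away from zero and one. A reform's mean effect is then point identified if and only if the reform creates no new budget set, and we give finite bounds for all other reforms. With a single characteristic, identification can fail even for existing budget sets (Proposition~\ref{prop:scalar}).

Our assumptions and those of BHLMR are not nested. We dispense with perfect foresight, purely pecuniary rankings and stochastic monotonicity. We add the independence of $\eps$ and $S$, which they deliberately avoid. Theorem~\ref{thm:dep} therefore treats a model in which the distribution of $\eps$ varies nonparametrically with the admission score. With two other characteristics, rank conditions and a support condition, the value of every menu is identified at the cutoff of every program. Extrapolation is then needed only as far as the nearest cutoff of \emph{any} program.

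The paper builds on the identification theory of the Roy model. \citet{HH1990} use variation that moves sector means over a large support. \citet{LL2013} avoid exclusion restrictions and identification at infinity when agents select on the realized outcome. \citet{DM2013} allow uncertainty and a nonpecuniary term in a two-sector model. The last two papers use differential equations in covariates, as we do, and our Roy assumption is a multi-sector relative of the one in \citet{DM2013}. In all three papers every sector is open to every agent.

The envelope identity and the symmetry it implies are classical \citep{W1977,DZ1978,M1981}. The idea of using symmetry to identify utility indices and average welfare is due to \citet{AR2019}, who work with regressors specific to each good. Results for school choice likewise use a special regressor for each school \citep{AS2018}. Theorem~\ref{thm:lists} shows that, with lists, two unrestricted characteristics can replace these $J$ regressors. Applied work links lists to outcomes through logit preferences and control functions \citep{APSW2020,OBD2021}, whereas we use no parametric distribution.

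We also contribute to the literature on extrapolation in regression discontinuity designs. Existing methods use conditional independence \citep{AnR2015}, derivatives at the cutoff \citep{DL2015,HLSU2026}, restrictions across several cutoffs \citep{B2020,CKTV2021}, or comonotonicity of conditional means \citep{DK2025}. \citet{DK2025} also exploit variation along the frontier in a design with several covariates. These methods restrict how mean potential outcomes or effects vary with the running variable. Here that variation is measured from students' choices over programs they cannot attend.

Section~\ref{sec:model} sets out the model. Section~\ref{sec:id} states the identification results and illustrates them. Section~\ref{sec:ext} relaxes independence and discusses limitations. Proofs and two additional results are in the appendices.

\section{General framework}\label{sec:model}

\subsection{Model primitives}

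A continuum of students apply to the programs in $\mJ=\{1,\ldots,J\}$, where $J\ge2$. The outside option is denoted by $0$. Each student has observed characteristics $S$, private information $\eps\in\R^J$, and integrable potential outcomes $(Y_0,\ldots,Y_J)$. The vector $S$ takes values in an open connected set $\mS\subseteq\R^d$ and has a positive density there. It contains the grades used for admission and may contain other variables, such as parental income. We condition on discrete characteristics throughout.

The student derives utility $U_j$ from program $j$ and $U_0=0$ from the outside option. Her list $P$ contains the programs with $U_j>0$, in decreasing order of utility. A \emph{menu} is a set $A\subseteq\mJ$. We write $P(A)$ for the highest listed program in $A$, with $P(A)=0$ if there is none. A student with $S=s$ has the budget set $B(s)$, the known menu of programs whose cutoffs she clears. She is assigned to $D$ and obtains $Y=Y_D$.

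\subsection{Data and parameters of interest}

The analyst knows the distribution of $(S,P,D,Y)$. She therefore knows the choice shares on every menu and the application share of every program:
\[
\pi_j(A,s):=\PP[P(A)=j\mid S=s],\qquad \ell_j(s):=\pi_j(\{j\},s).
\]
Our causal parameter is the \emph{value of a menu},
\[
V_A(s):=\E[Y_{P(A)}-Y_0\mid S=s].
\]
For example, $V_{A\cup\{j\}}(s)-V_A(s)$ is the mean effect of opening program $j$ to students with characteristics $s$ and menu $A$.

A \emph{reform} replaces $B$ by a measurable map $B^c$ from $\mS$ to menus. This covers changes in capacities, bonus points and reserves, since the new market-clearing cutoffs can be computed from the distribution of $(S,P)$. As in BHLMR, lists and potential outcomes do not respond to the reform. Its mean effect is
\begin{equation}\label{eq:theta}
\theta:=\E[Y_{P(B^c(S))}-Y]=\E\big[V_{B^c(S)}(S)-V_{B(S)}(S)\big],
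\end{equation}
where the second equality uses Assumption~\ref{a:stab} below. The integrand gives the effect on each group defined by $S$.

\subsection{Identifying assumptions}

\subsubsection{The mechanism}

Let $\mS_A$ be the interior of $\{s\in\mS:B(s)=A\}$. We say that the menu $A$ is \emph{offered} if $\mS_A$ is nonempty.

\begin{assumption}[Stability]\label{a:stab}
$D=P(B(S))$, and $S\in\bigcup_A\mS_A$ with probability one.
\end{assumption}

\subsubsection{Preferences}

For $u\in\R^J$, let $g_A(u):=\E\max\big(\{0\}\cup\{u_j+\eps_j:j\in A\}\big)$.

\begin{assumption}[Additive utility]\label{a:util}
$U_j=\mu_j(S)+\eps_j$, where $\mu:\mS\to\R^J$ is continuously differentiable. The vector $\eps$ is independent of $S$, is integrable, and has a continuous positive density on $\R^J$. For $|A|\le2$, the function $g_A$ is twice continuously differentiable.
\end{assumption}

The shocks may have different distributions and may be dependent across programs, for instance through university and field components. The function $\mu_j$ need not be a causal effect of grades. It absorbs any shift in the location of unmeasured skills that accompanies a change in $S$.

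\subsubsection{Potential outcomes}

\begin{assumption}[Roy]\label{a:roy}
There are known continuous vector-valued functions $z_j$, unknown vectors $\alpha_j$ and an unknown $\lambda>0$ such that, for each $j\in\mJ$,
\begin{equation}\label{eq:roy}
\E[Y_j-Y_0\mid S,\eps]=\lambda U_j-\alpha_j'z_j(S)\qquad\text{on the event }\{U_j>0\}.
\end{equation}
\end{assumption}

Measured in units of the outcome, the utility of a listed program is its expected return plus a nonpecuniary value $\alpha_j'z_j(S)$. The leading case is $z_j=1$, which gives each program its own amenity. If the $z_j$ are omitted, students rank programs by expected earnings. Forecast errors are unrestricted, and so are outcomes in unlisted programs.

\begin{assumption}[Continuity]\label{a:cont}
$s\mapsto\E[Y_0\mid S=s]$ has a continuous version on $\mS$.
\end{assumption}

Apart from this, $Y_0$ may depend on $(S,\eps)$ in any way. General ability, which moves all potential outcomes together, can thus be arbitrarily related to grades and preferences.

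A parameter is \emph{identified} if it takes the same value in all models that satisfy Assumptions~\ref{a:stab}--\ref{a:cont} and generate the observed distribution of $(S,P,D,Y)$. The two rank conditions introduced below are properties of that distribution.

\section{Identification of global effects}\label{sec:id}

\subsection{What the lists identify}

Let $G_A(s):=g_A(\mu(s))$ be the mean utility obtained from menu $A$. Lemma~\ref{lem:env} in the appendix gives
\begin{align}
\nabla G_A(s)&=\sum_{j\in A}\pi_j(A,s)\nabla\mu_j(s),\label{eq:env}\\
V_A(s)&=\lambda G_A(s)-\sum_{j\in A}\pi_j(A,s)\,\alpha_j'z_j(s).\label{eq:V}
\end{align}
The functions $\pi_j(A,\cdot)$ and $V_A$ have continuous versions, which we always use. Equation~\eqref{eq:env} is the Williams--Daly--Zachary identity. To apply it we need $\mu_j$, including at values of $s$ where program $j$ admits nobody.

\begin{assumption}[Variation in applications]\label{a:rank1}
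The Jacobian of $(\ell_1,\ldots,\ell_J)$ has rank at least two at every $s\in\mS$.
\end{assumption}

The required rank does not grow with $J$. The assumption holds, for instance, if the mathematics and language grades affect applications to engineering and to law in different proportions. For $v,w\in\R^d$, write $v\wedge w:=vw'-wv'$. This matrix is zero exactly when $v$ and $w$ are linearly dependent.

\begin{theorem}\label{thm:lists}
Under Assumptions~\ref{a:util} and~\ref{a:rank1}, a continuously differentiable map $m:\mS\to\R^J$ solves the linear system
\begin{equation}\label{eq:sym}
\sum_{j\in A}\nabla\pi_j(A,s)\wedge\nabla m_j(s)=0\qquad\text{for all }s\in\mS\text{ and all }A\text{ with }|A|\le2
\end{equation}
if and only if $m=\rho\mu+b$ for constants $\rho\in\R$ and $b\in\R^J$.
\end{theorem}

Fix $s_0\in\mS$. We can move constants from $\mu$ to $\eps$, and we can multiply $(\mu,\eps)$ by a positive number while dividing $\lambda$ by it, without changing lists or outcomes. Each $\nabla\ell_j(s_0)$ is a positive multiple of $\nabla\mu_j(s_0)$, so we may normalize
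\[
\mu(s_0)=0,\qquad \sum_j\nabla\mu_j(s_0)'\nabla\ell_j(s_0)=1.
\]
Theorem~\ref{thm:lists} then identifies $\mu$. By~\eqref{eq:env}, it also identifies
\begin{equation}\label{eq:W}
W_A(s):=G_A(s)-G_A(s_0)=\int_{s_0}^{s}\sum_{j\in A}\pi_j(A,\cdot)\,d\mu_j
\end{equation}
for every menu, where the integral is taken along any smooth path in $\mS$. The path may cross any number of cutoffs, because lists do not depend on budget sets.

\subsection{What the cutoffs add}

Let $\beta:=(\lambda,\alpha_1',\ldots,\alpha_J')'$ and $\kappa_A:=\lambda G_A(s_0)$, and define the identified vector
\[
Z_A(s):=\big(W_A(s),\,-\pi_1(A,s)z_1(s)',\,\ldots,\,-\pi_J(A,s)z_J(s)'\big)'.
\]
Equation~\eqref{eq:V} becomes
\begin{equation}\label{eq:lin}
V_A(s)=\kappa_A+\beta'Z_A(s).
\end{equation}
Only finitely many numbers remain unknown.

For distinct offered menus $A$ and $C$, let the \emph{frontier} $\Gamma_{AC}$ be the set of points of $\mS$ in the closures of both $\mS_A$ and $\mS_C$. For $s\in\Gamma_{AC}$, let $\Delta_{AC}(s)$ be the limit at $s$ of $\E[Y\mid S=\cdot\,]$ from within $\mS_A$, minus its limit from within $\mS_C$. This is the usual regression discontinuity estimand. The proof of Theorem~\ref{thm:main} shows that
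\begin{equation}\label{eq:jump}
\Delta_{AC}(s)=\kappa_A-\kappa_C+\beta'\big(Z_A(s)-Z_C(s)\big),\qquad s\in\Gamma_{AC}.
\end{equation}
This is an exact linear regression with one intercept per frontier. We require that its regressors not be collinear.

\begin{assumption}[Variation along frontiers]\label{a:rank2}
If $b'(Z_A-Z_C)$ is constant on $\Gamma_{AC}$ for every nonempty frontier, then $b=0$.
\end{assumption}

Without nonpecuniary terms, this says only that some discontinuity is not constant along its frontier. Proposition~\ref{prop:rank} gives primitive conditions for the case of a common admission score with an amenity for each program.

\begin{theorem}\label{thm:main}
Suppose that Assumptions~\ref{a:stab}--\ref{a:rank2} hold.
\begin{enumerate}[(a)]
\item The vector $\beta$ is identified, and so is $V_A(s)-V_A(s')$ for every menu $A$ and all $s,s'\in\mS$.
\item For any offered menus $A$ and $C$, the effect $V_A(s)-V_C(s)$ is identified at every $s\in\mS$. Hence $\theta$ is identified whenever $B^c(S)$ is an offered menu with probability one.
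\item If $\inf_{s\in\mS}\ell_j(s)=0$ for each $j\in\mJ$, then $V_A(s)$ is identified for every menu $A$ and every $s\in\mS$. Hence $\theta$ is identified for every reform.
\item Suppose that $(\ell_j,\ell_k)$ maps $\mS$ onto $(0,1)^2$, and that \eqref{eq:roy} is imposed on $j$ and $k$ whether or not they are listed. Then the joint distribution of $S$, $\E[Y_j-Y_0\mid S,\eps]$ and $\E[Y_k-Y_0\mid S,\eps]$ is identified. In particular, so is $\E[Y_j-Y_k]$.
\end{enumerate}
\end{theorem}

When $A$ and $C$ share a frontier, part~(b) takes an explicit form. For any $s^*\in\Gamma_{AC}$ and any $s\in\mS$,
\begin{equation}\label{eq:transport}
V_A(s)-V_C(s)=\Delta_{AC}(s^*)+\beta'\big[(Z_A-Z_C)(s)-(Z_A-Z_C)(s^*)\big].
\end{equation}
The effect at $s$ is the local effect at $s^*$ plus a correction computed from the lists. Students at $s$ need not face either menu. If the empty menu is offered, part~(b) also identifies $\E[Y-Y_0\mid D\ne0]$, the average return to university among all who enroll.

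Parts~(a) and~(b) need no support condition and do not recover the distribution of $\eps$. The condition in part~(c) concerns one program at a time, and the students who rarely list a program may differ across programs. It holds for any $J$ if $\mS=\R^2$ and each $\mu_j$ is affine and nonconstant.

\subsection{Reforms with a common admission score}

In the \emph{common score design}, $S=(T,X)$ and all programs rank students by the scalar $T$. The vector $X$ holds the remaining characteristics, such as the difference between two subject grades. We take $\mS=I\times\mX$, where $\mX$ is open and connected and the open interval $I$ contains the cutoffs $c_1<\cdots<c_J$. Then $B(t,x)=\{j:c_j\le t\}$. The offered menus are $B_0=\emptyset$ and $B_k=\{1,\ldots,k\}$, and the frontiers are the sets $\Gamma_k=\{c_k\}\times\mX$.

A reform uses only offered menus if every student with access to a program also has access to all programs that were less selective. This covers capacity changes and bonuses on the score of any size, as long as the order of the cutoffs is preserved.

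To treat other reforms, let $\underline A$ be the largest offered menu contained in $A$, and let $\overline A$ be the smallest one containing $A$. Define
\[
\underline\kappa_A:=\lambda\sup_{s\in\mS}\big(G_{\underline A}(s)-W_A(s)\big),\qquad
\overline\kappa_A:=\lambda\inf_{s\in\mS}\big(G_{\overline A}(s)-W_A(s)\big).
\]
Let $\nu_A:=\PP[B^c(S)=A]$ and $\theta_0:=\E[\beta'Z_{B^c(S)}(S)-V_{B(S)}(S)]$. Finally, let
\[
\eta:=\max_{k\in\mJ}\PP\big[B^c(S)\text{ contains some }j\ge k\text{ and omits some }i\le k\big].
\]

\begin{theorem}\label{thm:common}
Suppose that Assumptions~\ref{a:stab}--\ref{a:rank2} hold in the common score design.
\begin{enumerate}[(a)]
\item If each $\ell_j$ is bounded away from zero and one, then $\theta$ is identified if and only if $B^c(S)\in\{B_0,\ldots,B_J\}$ with probability one.
\item For every reform,
\[
\theta_0+\sum_A\nu_A\underline\kappa_A\;\le\;\theta\;\le\;\theta_0+\sum_A\nu_A\overline\kappa_A.
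\]
Both bounds are finite and identified. They differ by at most $\eta\,\lambda\inf_sG_{\mJ}(s)$.
\end{enumerate}
\end{theorem}

The failure in part~(a) has a simple source. Some students prefer program $k-1$ to the more selective program $k$ at every value of $S$. They never attend $k$ under the status quo, so no cutoff reveals their return to it. A reform that offers $k$ without $k-1$ sends some of them there.

The bounds in part~(b) require no restriction on the support of the outcome, and we do not claim that they are sharp. They are narrow when the order of the cutoffs changes little. Suppose that new cutoffs move no program by more than $r$ places, and that at most a share $K/J$ of students lies between consecutive new cutoffs. The new menu with $i$ programs then contains every $j\le i-r$ and no $j>i+r$. For a given $k$, at most $2r$ menus contribute to the probability that defines $\eta$. Hence $\eta\le2rK/J$.

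\subsection{Numerical illustration}

Let $J=3$, $\mS=(-5,3)\times(-1,1)$ and $(c_1,c_2,c_3)=(-4,-3,0)$. Before normalization, let $\mu(t,x)=(x,-x,t+x)$ and $\lambda=1$. Let $\eps_j=\zeta_j-\zeta_0$, where the $\zeta_j$ are independent standard Gumbel variables, so that $g_A(u)=\log(1+\sum_{j\in A}e^{u_j})$. Take $z_j=1$ and $\alpha=(0,0,1.1)$, so that the selective program carries an amenity. The analyst does not know $\mu$, $\lambda$, $\alpha$ or the distribution of $\eps$. Assumption~\ref{a:rank1} holds because $\nabla\mu_1$ and $\nabla\mu_3$ are linearly independent, and Assumption~\ref{a:rank2} holds by Proposition~\ref{prop:rank}.

Consider students with $x=0$. The share who would take a seat in program~3 is $\pi(t)=e^t/(3+e^t)$. The discontinuity at its cutoff is $\Delta=\log(4/3)-0.275$. Formula~\eqref{eq:transport} reads
\[
V_{B_3}(t,0)-V_{B_2}(t,0)=\Delta+\int_0^t\pi(\tau)\,d\tau-1.1\,\big(\pi(t)-\pi(0)\big).
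\]
Table~\ref{tab:ex} divides this effect by $\pi(t)$. The return is positive at the cutoff, negative one unit below it, and five times its local value one unit above it. Holding the local return fixed would give the wrong sign for students admitted from well below the cutoff, and it would understate the loss of those displaced from above.

\begin{table}[ht]
\centering
\begin{tabular}{l|rrrrr}
Admission score $t$ & $-2$ & $-1$ & $0$ & $1$ & $2$\\\hline
Share who would choose program 3 & $0.043$ & $0.109$ & $0.250$ & $0.475$ & $0.711$\\
Their mean earnings gain & $-0.078$ & $-0.041$ & $0.051$ & $0.257$ & $0.646$
\end{tabular}
\medskip
\caption{Identified return to program~3 relative to the next-best alternative, at $x=0$. The discontinuity alone gives the return only at $t=0$.}
\label{tab:ex}
\end{table}

\section{Discussion and extensions}\label{sec:ext}

\subsection{Unobservables that depend on the admission score}

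BHLMR stress that measured and unmeasured skills may be complements. The dispersion of $\eps$ and its dependence across programs could then change with the admission score. The next assumption allows this in the common score design. It replaces Assumptions~\ref{a:util}, \ref{a:roy}, \ref{a:rank1} and~\ref{a:rank2}.

\begin{assumption}[Score-dependent unobservables]\label{a:dep}
$U_j=\mu_j(T,X)+\eps_j$, and the distribution of $\eps$ given $(T,X)=(t,x)$ is a distribution $F_t$ with finite mean. On $\{U_j>0\}$,
\[
\E[Y_j-Y_0\mid S,\eps]=\lambda(T)U_j-\alpha_j,
\]
where the function $\lambda>0$ and the constants $\alpha_j$ are unknown. The functions $\pi_j(A,\cdot)$ and $V_A$ implied by $(\mu,F_t,\lambda,\alpha)$ are continuous on $\mS$. At each cutoff $c_k$:
\begin{enumerate}[(i)]
\item $\mu(c_k,\cdot)$ and $F_{c_k}$ satisfy the regularity conditions of Assumption~\ref{a:util}, and the Jacobian of $x\mapsto(\ell_j(c_k,x))_{j\in\mJ}$ has rank at least two on $\mX$;
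\item $\inf_{x\in\mX}\ell_j(c_k,x)=0$ for each $j\in\mJ$;
\item the functions $G_{B_k}-G_{B_{k-1}}$ and $\pi_k(B_k,\cdot)$ are linearly independent on $\Gamma_k$, where $G_A(t,x)$ is now computed under $F_t$.
\end{enumerate}
\end{assumption}

Condition~(i) requires at least two characteristics besides the score. Nothing other than continuity links the distributions $F_t$ at different scores. Let $c(t)$ be the cutoff nearest to $t$, with ties broken downward.

\begin{theorem}\label{thm:dep}
In the common score design, $V_A(c_k,x)$ is identified under Assumptions~\ref{a:stab}, \ref{a:cont} and~\ref{a:dep} for every menu $A$, every $k\in\mJ$ and every $x\in\mX$. Suppose also that $|V_A(t,x)-V_A(t',x)|\le L|t-t'|$ for all $A,t,t',x$, and that $\E|T|<\infty$. Then, for every reform, the identified quantity
\[
\theta^*:=\E\big[V_{B^c(S)}(c(T),X)-V_{B(S)}(c(T),X)\big]
\]
satisfies $|\theta-\theta^*|\le2L\,\E|T-c(T)|$.
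\end{theorem}

The value of access to a selective program is thus identified for students at the margin of an unselective one, however far apart the two cutoffs are. A Lipschitz bound applied to a single discontinuity deteriorates with the distance to that program's own cutoff. The bound in Theorem~\ref{thm:dep} depends on the spacing of all the cutoffs and does not depend on the size of the reform. If $I$ is bounded and the cutoffs are evenly spaced across it, the bound is of order $L/J$.

\subsection{Testable implications and limitations}

The model of Section~\ref{sec:id} can be confronted with data at two stages. The lists alone must admit a nonconstant solution to~\eqref{eq:sym}, and the integral in~\eqref{eq:W} must be independent of the path for every menu. These restrictions apply away from the cutoffs, where the extrapolation takes place. The earnings data must then satisfy~\eqref{eq:jump} along every frontier with the same $\beta$. Both stages use the lists only through the shares $\pi_j(A,s)$. They do not condition on an entire list, which is the source of the sparse cells discussed by BHLMR.

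The results have limits. Our reform effects are means, overall and by group, and we do not identify the distribution of counterfactual earnings. Students must list acceptable programs even when these are out of reach, which excludes binding caps on list length. Idiosyncratic nonpecuniary tastes are allowed only insofar as they preserve~\eqref{eq:roy}. Estimation and inference are not treated here.

\appendix
\numberwithin{equation}{section}

\section{Proofs of the main results}

We begin with two lemmas. The first collects standard properties of additive random utility models.

\begin{lemma}\label{lem:env}
Suppose that Assumption~\ref{a:util} holds.
\begin{enumerate}[(a)]
\item Each $g_A$ is continuously differentiable, $\pi_j(A,s)=\partial_jg_A(\mu(s))$, and \eqref{eq:env} holds.
\item $\partial_{jj}g_{\{j\}}>0$ everywhere, and $\partial_{jk}g_{\{j,k\}}<0$ everywhere for $j\ne k$.
\item If Assumption~\ref{a:roy} also holds, then so does~\eqref{eq:V}.
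\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Part (a).} The maximum that defines $g_A$ is Lipschitz in $u$, uniformly in $\eps$. At any given $u$, ties have probability zero. Outside this null event, the derivative of the maximum in $u_j$ is the indicator that $j$ attains it, and this indicator is locally constant in $u$. By dominated convergence, $\partial_jg_A(u)$ exists, equals the probability that $j$ attains the maximum, and is continuous. Independence of $\eps$ and $S$ gives the formula for $\pi_j(A,s)$, and the chain rule gives~\eqref{eq:env}.

\emph{Part (b).} Let $e_k$ be the $k$th unit vector and let $h\in(0,1)$. The difference $\partial_jg_{\{j,k\}}(u)-\partial_jg_{\{j,k\}}(u+he_k)$ is the probability that $j$ is chosen at $u$ but not at $u+he_k$. It is at least the probability of the event
\[
1<u_j+\eps_j<2,\qquad 0<(u_j+\eps_j)-(u_k+\eps_k)<h,\qquad 0<\eps_i<1\ \text{ for }i\ne j,k.
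\]
This set has volume $h$ and lies in a compact set that does not depend on $h$. The density has a positive minimum on that compact set. Dividing by $h$ and letting $h\downarrow0$ gives $\partial_{jk}g_{\{j,k\}}(u)<0$. The same argument, with the event that $-h<u_j+\eps_j<0$ and $0<\eps_i<1$ for $i\ne j$, gives $\partial_{jj}g_{\{j\}}(u)>0$.

\emph{Part (c).} For $j\in A$, the event $\{P(A)=j\}$ is determined by $(S,\eps)$ and implies $U_j>0$. Hence
\[
\E[Y_{P(A)}-Y_0\mid S,\eps]=\lambda U_{P(A)}-\sum_{j\in A}1\{P(A)=j\}\,\alpha_j'z_j(S).
\]
Since $U_{P(A)}$ is the maximum of $0$ and the $U_j$ with $j\in A$, integrating over $\eps$ gives~\eqref{eq:V}.
\end{proof}

The second lemma is used for the negative results. Suppose that $|\mu_j|\le M$ on $\mS$ for all $j$. For a nonempty list $p=(j_1,\ldots,j_n)$, define
\[
O_p:=\{w\in\R^J:\ w_{j_i}>w_{j_{i+1}}+2M\text{ for }i<n,\ \ w_{j_n}>M,\ \ w_j<-M\text{ for }j\notin p\}.
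\]
This set is open and nonempty. A student with $\eps\in O_p$ submits $p$ whatever her value of $S$, so the sets $O_p$ are disjoint. Fix a smooth function $\psi_p\ge0$ with compact support in $O_p$ and $\E\psi_p(\eps)=1$.

\begin{lemma}\label{lem:pert}
Suppose that Assumption~\ref{a:util} holds and $\mu$ is bounded. For vectors $v_p\in\R^J$, let $\tilde\eps:=\eps+\sum_p\psi_p(\eps)v_p$. If the $v_p$ are small enough, then $\tilde\eps$ generates the same $\sigma$-field as $\eps$, every student submits the same list under $\tilde\eps$ as under $\eps$, and $(\mu,\tilde\eps)$ satisfies Assumption~\ref{a:util}.
\end{lemma}

\begin{proof}
Let $\Phi(w):=w+\sum_p\psi_p(w)v_p$. For small $v_p$, the derivative of $\Phi-\mathrm{id}$ has norm at most $1/2$ everywhere, so $\Phi$ is a diffeomorphism of $\R^J$. It is the identity outside the supports of the $\psi_p$. For small $v_p$ it also maps the support of $\psi_p$ into $O_p$. This proves the first two claims.

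The vector $\tilde\eps=\Phi(\eps)$ is integrable and independent of $S$. By change of variables it has a continuous positive density, which differs from that of $\eps$ by a continuous function with compact support. Let $h(w_j,w_k)$ be the integral of this difference over the other coordinates. The perturbation changes $\partial_jg_{\{j,k\}}(u)$ by
\[
\int_{-u_j}^\infty\int_{-\infty}^{w_j+u_j-u_k}h(w_j,w_k)\,dw_k\,dw_j.
\]
Since $h$ is continuous with compact support, this is continuously differentiable in $u$ by Leibniz's rule. For the menu $\{j\}$, the inner integral runs over $\R$ and the same conclusion holds. The perturbed $g_A$ is therefore twice continuously differentiable for $|A|\le2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lists}]
Fix $s$, and write $a_j:=\nabla\mu_j(s)$ and $v_j:=\nabla m_j(s)$. By Lemma~\ref{lem:env}(a), for $|A|\le2$ the left side of~\eqref{eq:sym} equals
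\begin{equation}\label{eq:hess}
\sum_{j,k\in A}\partial_{jk}g_A(\mu(s))\;a_k\wedge v_j.
\end{equation}
If $v_j=\rho a_j$ for all $j$, this vanishes, because the Hessian is symmetric and $\wedge$ is antisymmetric. Conversely, suppose that $m$ solves~\eqref{eq:sym}.

\emph{Step 1: the gradients are proportional at each point.} Take $A=\{j\}$ in~\eqref{eq:hess}. Lemma~\ref{lem:env}(b) gives $a_j\wedge v_j=0$. Now take $A=\{j,k\}$. The diagonal terms vanish and the cross derivative is nonzero, so
\begin{equation}\label{eq:pair}
a_k\wedge v_j+a_j\wedge v_k=0\qquad\text{for all }j\ne k.
\end{equation}
Each $\nabla\ell_j(s)=\partial_{jj}g_{\{j\}}(\mu(s))\,a_j$ is a positive multiple of $a_j$. By Assumption~\ref{a:rank1}, two of the $a_j$ are linearly independent, and we label them $a_1$ and $a_2$. Then $v_1=\rho_1a_1$ and $v_2=\rho_2a_2$ for some scalars $\rho_1,\rho_2$. Equation~\eqref{eq:pair} gives $(\rho_2-\rho_1)\,a_1\wedge a_2=0$, so $\rho_1=\rho_2=:\rho(s)$.

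For any other program $k$, \eqref{eq:pair} with $j=1,2$ gives $a_j\wedge(v_k-\rho(s)a_k)=0$. The vector $v_k-\rho(s)a_k$ is a multiple of both $a_1$ and $a_2$, so it is zero. Therefore
\[
\nabla m_k(s)=\rho(s)\nabla\mu_k(s)\qquad\text{for all }k\in\mJ\text{ and }s\in\mS.
\]

\emph{Step 2: the factor is constant.} Fix $s$ and keep the labels of Step~1. By the inverse function theorem, $(\mu_1,\mu_2)$ can be completed near $s$ to continuously differentiable coordinates $(y_1,\ldots,y_d)$ that range over an open box, with $y_1=\mu_1$ and $y_2=\mu_2$. In these coordinates $dm_1=\rho\,dy_1$. Hence $m_1$ depends on $y_1$ alone, and so does $\rho=\partial m_1/\partial y_1$. Likewise $dm_2=\rho\,dy_2$, so $\rho$ depends on $y_2$ alone. Thus $\rho$ is constant on the box. Since $\mS$ is connected, $\rho$ is constant on $\mS$. Then $m-\rho\mu$ has zero derivative and is constant as well.
\end{proof}

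\begin{proof}[Proof of Theorem~\ref{thm:main}]
The functions $\pi_j(A,\cdot)$ are continuous and $S$ has a positive density, so they are identified at every point of $\mS$. Theorem~\ref{thm:lists}, the normalization and~\eqref{eq:W} then identify $\mu$, $W_A$ and $Z_A$.

\emph{Part (a).} By Assumption~\ref{a:stab}, for almost every $s\in\mS_A$,
\[
\E[Y\mid S=s]=\E[Y_0\mid S=s]+V_A(s).
\]
The right side is continuous on all of $\mS$, by Assumption~\ref{a:cont} and~\eqref{eq:V}. The left side therefore has a unique continuous version on the open set $\mS_A$, and the limits that define $\Delta_{AC}(s)$ exist and are identified. The term $\E[Y_0\mid S=s]$ cancels, leaving $\Delta_{AC}(s)=V_A(s)-V_C(s)$. With~\eqref{eq:lin}, this is~\eqref{eq:jump}.

Suppose that two models with coefficients $\beta$ and $\tilde\beta$ generate the data. By~\eqref{eq:jump}, $(\beta-\tilde\beta)'(Z_A-Z_C)$ is constant on each frontier. Assumption~\ref{a:rank2} gives $\beta=\tilde\beta$. The second claim follows from~\eqref{eq:lin}.

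\emph{Part (b).} Given $\beta$, equation~\eqref{eq:jump} identifies $\kappa_A-\kappa_C$ whenever $\Gamma_{AC}$ is nonempty. Join two offered menus by an edge in that case. We claim that the resulting graph is connected.

The union of the sets $\mS_A$ has probability one, so it is dense in $\mS$. There are finitely many of these sets, so their closures in $\mS$ cover $\mS$. If the offered menus could be split into two nonempty groups with no edge between them, the corresponding unions of closures would split $\mS$ into two disjoint nonempty closed sets. This contradicts the connectedness of $\mS$.

Summing along a path in the graph identifies $\kappa_A-\kappa_C$ for any offered $A$ and $C$. Equations~\eqref{eq:lin} and~\eqref{eq:theta} give the result.

\emph{Part (c).} Fix $j$ and choose $s_n$ with $\ell_j(s_n)\to0$. We have $\ell_j(s)=\PP[\eps_j>-\mu_j(s)]$, and $\eps_j$ has full support, so $\mu_j(s_n)\to-\infty$. By dominated convergence, $G_{\{j\}}(s_n)\to0$. For any menu $A$ that contains $j$,
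\[
0\le G_A-G_{A\setminus\{j\}}\le G_{\{j\}},
\]
because adding $j$ to a menu raises a student's utility by an amount between $0$ and $\max\{U_j,0\}$. The middle term thus has infimum zero over $\mS$. By~\eqref{eq:W},
\begin{equation}\label{eq:tail}
G_A(s_0)-G_{A\setminus\{j\}}(s_0)=-\inf_{s\in\mS}\big(W_A(s)-W_{A\setminus\{j\}}(s)\big).
\end{equation}
Starting from $G_\emptyset=0$, induction on $|A|$ identifies every $G_A(s_0)$. Since $\beta$ is identified, so are $\kappa_A$ and $V_A$.

\emph{Part (d).} The map $u\mapsto\PP[\eps_j>-u]$ is a bijection from $\R$ to $(0,1)$, and the same holds for $k$. Hence $(\mu_j,\mu_k)$ maps $\mS$ onto $\R^2$. The identity
\[
\PP[j\notin P,\ k\notin P\mid S=s]=\PP[\eps_j\le-\mu_j(s),\ \eps_k\le-\mu_k(s)]
\]
has a right side that is continuous in $s$, so it identifies the distribution of $(\eps_j,\eps_k)$. This pair is independent of $S$. By~\eqref{eq:roy} and part~(a), the two expected returns are identified functions of $(S,\eps_j,\eps_k)$.
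\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:common}]
\emph{Part (a).} Sufficiency is Theorem~\ref{thm:main}(b). For necessity, note that the condition on the $\ell_j$ makes $\mu$ bounded. A menu outside $\{B_0,\ldots,B_J\}$ contains some $k\ge2$ and omits $k-1$. If $B^c(S)$ is such a menu with positive probability, there is therefore a $k\ge2$ with
\[
\gamma:=\PP[k\in B^c(S),\ k-1\notin B^c(S)]>0.
\]
Let $p=(k-1,k)$. For small $\delta\ne0$, define a second model by
\[
\tilde\eps:=\eps+\delta\psi_p(\eps)e_k,\qquad \tilde Y_k:=Y_k+\lambda\delta\psi_p(\eps),
\]
leaving $S$, $\mu$ and all other potential outcomes unchanged.

By Lemma~\ref{lem:pert}, Assumption~\ref{a:util} holds and lists are unchanged, so assignments are unchanged too. Assumption~\ref{a:roy} holds with the same $\beta$, because the conditioning $\sigma$-field is the same and both sides of~\eqref{eq:roy} for program $k$ change by $\lambda\delta\psi_p(\eps)$. Assumption~\ref{a:cont} holds because $Y_0$ is unchanged.

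A student with $\psi_p(\eps)>0$ submits $p$. She is never assigned to $k$ under the status quo, since every budget set that contains $k$ also contains $k-1$. Hence every student has the same $(S,P,D,Y)$ in both models. Under the reform, such a student attends $k$ exactly when her menu contains $k$ and omits $k-1$. By independence of $\eps$ and $S$,
\[
\tilde\theta-\theta=\lambda\delta\gamma\ne0.
\]

\emph{Part (b).} The empty menu is offered and $\kappa_\emptyset=0$. The proof of Theorem~\ref{thm:main}(b) therefore identifies each $\kappa_{B_k}$, hence $V_{B_k}$ and $\lambda G_{B_k}=\kappa_{B_k}+\lambda W_{B_k}$. It follows that $\theta_0$, $\underline\kappa_A$ and $\overline\kappa_A$ are identified. By~\eqref{eq:theta} and~\eqref{eq:lin}, $\theta=\theta_0+\sum_A\nu_A\kappa_A$, and $\theta_0$ is finite because outcomes are integrable.

For every $s$, we have $\kappa_A=\lambda(G_A(s)-W_A(s))$ and $G_{\underline A}(s)\le G_A(s)\le G_{\overline A}(s)$. Hence $\underline\kappa_A\le\kappa_A\le\overline\kappa_A$, which proves that the bounds are valid. Evaluating the supremum and the infimum at the same point $s$ gives
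\[
\overline\kappa_A-\underline\kappa_A\le\lambda\big(G_{\overline A}(s)-G_{\underline A}(s)\big)=\lambda\sum_{k\in\overline A\setminus\underline A}\big(G_{B_k}(s)-G_{B_{k-1}}(s)\big).
\]
In particular, the bounds are finite. Now $k\in\overline A\setminus\underline A$ if and only if $A$ contains some $j\ge k$ and omits some $i\le k$. Multiply the last display by $\nu_A$ and sum over $A$. Each increment $G_{B_k}(s)-G_{B_{k-1}}(s)$ is nonnegative and receives total weight at most $\eta$. The increments add up to $G_{\mJ}(s)$, so the width is at most $\eta\lambda G_{\mJ}(s)$. This holds for every $s$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dep}]
\emph{Step 1: mean utilities at each cutoff.} Fix $k$. By continuity, the shares $\pi_j(A,(c_k,x))$ are identified for all $A$ and $x$. As functions of $x\in\mX$, they are the shares of the additive model with indices $\mu(c_k,\cdot)$ and shock distribution $F_{c_k}$. By Assumption~\ref{a:dep}(i), Theorem~\ref{thm:lists} applies to that model. It identifies $\mu(c_k,\cdot)$ after a normalization, which is absorbed by $F_{c_k}$ and $\lambda(c_k)$ and leaves $V_A$ unchanged. Equation~\eqref{eq:W} then identifies $G_A(c_k,\cdot)$ up to a constant. The derivation of~\eqref{eq:tail} uses only the lists, so Assumption~\ref{a:dep}(ii) identifies that constant for every $A$.

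\emph{Step 2: conversion into earnings.} As in Lemma~\ref{lem:env}(c),
\begin{equation}\label{eq:Vt}
V_A(s)=\lambda(t)G_A(s)-\sum_{j\in A}\alpha_j\pi_j(A,s),\qquad s=(t,x).
\end{equation}
By Assumption~\ref{a:cont} and the continuity of $V_A$, the discontinuity on $\Gamma_k$ identifies $V_{B_k}-V_{B_{k-1}}$ there. For $s\in\Gamma_k$, this difference equals
\[
\lambda(c_k)\big(G_{B_k}(s)-G_{B_{k-1}}(s)\big)-\alpha_k\pi_k(B_k,s)-\sum_{j<k}\alpha_j\big(\pi_j(B_k,s)-\pi_j(B_{k-1},s)\big).
\]
Suppose that $\alpha_1,\ldots,\alpha_{k-1}$ are identified, which is vacuous for $k=1$. The last sum is then known, and Assumption~\ref{a:dep}(iii) identifies $\lambda(c_k)$ and $\alpha_k$. By induction, all the $\lambda(c_k)$ and $\alpha_k$ are identified. Equation~\eqref{eq:Vt} then gives $V_A(c_k,x)$ for every $A$, $k$ and $x$.

\emph{Step 3: the bound.} Each of the two terms in the integrand of~\eqref{eq:theta} differs from its counterpart in $\theta^*$ by at most $L|T-c(T)|$. Taking expectations completes the proof.
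\end{proof}

\section{Additional results}

The first result verifies Assumption~\ref{a:rank2} when every program has its own amenity.

\begin{proposition}\label{prop:rank}
In the common score design, let Assumptions~\ref{a:util} and~\ref{a:rank1} hold, and let $z_j=1$ for all $j$. Suppose that $\pi_k(B_k,\cdot)$ is not constant on $\Gamma_k$ for any $k$, and that the hazard rate of $\eps_1$ is not constant on the set $-\mu_1(\Gamma_1)$. Then Assumption~\ref{a:rank2} holds.
\end{proposition}

\begin{proof}
Let $b=(b_0,b_1,\ldots,b_J)$ be such that $b'(Z_{B_k}-Z_{B_{k-1}})$ is constant on $\Gamma_k$ for each $k$. Write $g(u):=\E\max\{0,u+\eps_1\}$ for $u\in\R$. The case $k=1$ says that $b_0g-b_1g'$ is constant on $\mu_1(\Gamma_1)$. This set is an interval, since $\Gamma_1$ is connected. It is not a single point, since $\pi_1(B_1,\cdot)=g'\circ\mu_1$ is not constant on $\Gamma_1$. Differentiating gives $b_0g'=b_1g''$ on the interval.

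The ratio $g''(u)/g'(u)$ is the hazard rate of $\eps_1$ at $-u$. It is not constant, so $b_1=0$. Then $b_0=0$, because $g'>0$. If $b_0=\cdots=b_{k-1}=0$, the condition on $\Gamma_k$ says that $b_k\pi_k(B_k,\cdot)$ is constant there, so $b_k=0$. By induction, $b=0$.
\end{proof}

The second result shows that the admission score alone is not enough, even when $\mu$ and the $\alpha_j$ are known. Write $H_k:=G_{B_k}-G_{B_{k-1}}$.

\begin{proposition}\label{prop:scalar}
In the common score design, let $S=T$ be scalar. Suppose that Assumptions~\ref{a:stab}--\ref{a:cont} hold and $\mu$ is bounded. Then $V_{B_k}(t)-V_{B_{k-1}}(t)$ is not identified at any $t$ with $H_k(t)\ne H_k(c_k)$.
\end{proposition}

\begin{proof}
Take $\tilde\lambda\ne\lambda$ close to $\lambda$, and define $\delta_j$ by $\tilde\lambda(H_j(c_j)+\delta_j)=\lambda H_j(c_j)$. The $\delta_j$ tend to zero as $\tilde\lambda\to\lambda$. Let $(j)$ be the list that contains only $j$, and set
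\[
\tilde\eps:=\eps+\sum_j\delta_j\psi_{(j)}(\eps)e_j,\qquad \tilde U_j:=\mu_j(T)+\tilde\eps_j.
\]
By Lemma~\ref{lem:pert}, Assumption~\ref{a:util} holds, and lists and assignments are unchanged. A student who lists only $j$ chooses it from every menu that contains it. Hence $\tilde G_A=G_A+\sum_{j\in A}\delta_j$, and
\begin{equation}\label{eq:shift}
\tilde\lambda\tilde H_j(t)-\lambda H_j(t)=(\tilde\lambda-\lambda)\big(H_j(t)-H_j(c_j)\big).
\end{equation}

Let $\xi_0:=0$ and $\xi_j:=\tilde\lambda\tilde U_j-\lambda U_j$. Define the integrable outcomes $\tilde Y_j:=Y_j+\xi_j-\xi_D$ for $j=0,\ldots,J$. Then $\tilde Y_D=Y_D$, so the data are unchanged. Since $\tilde Y_j-\tilde Y_0=Y_j-Y_0+\xi_j$, Assumption~\ref{a:roy} holds with $\tilde\lambda$ and the same $\alpha_j$. By~\eqref{eq:shift},
\[
\E[\tilde Y_0\mid T=t]=\E[Y_0\mid T=t]-(\tilde\lambda-\lambda)\sum_j1\{t\ge c_j\}\big(H_j(t)-H_j(c_j)\big).
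\]
This is continuous in $t$, so Assumption~\ref{a:cont} holds. By~\eqref{eq:V} and~\eqref{eq:shift}, the values of $V_{B_k}(t)-V_{B_{k-1}}(t)$ in the two models differ by $(\tilde\lambda-\lambda)(H_k(t)-H_k(c_k))$, which is not zero.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Abdulkadiro\u{g}lu et~al.(2020)]{APSW2020}
Abdulkadiro\u{g}lu, A., P.~Pathak, J.~Schellenberg, and C.~Walters (2020): ``Do Parents Value School Effectiveness?'' \emph{American Economic Review}, 110.

\bibitem[Agarwal and Somaini(2018)]{AS2018}
Agarwal, N., and P.~Somaini (2018): ``Demand Analysis Using Strategic Reports: An Application to a School Choice Mechanism,'' \emph{Econometrica}, 86.

\bibitem[Allen and Rehbeck(2019)]{AR2019}
Allen, R., and J.~Rehbeck (2019): ``Identification with Additively Separable Heterogeneity,'' \emph{Econometrica}, 87.

\bibitem[Angrist and Rokkanen(2015)]{AnR2015}
Angrist, J., and M.~Rokkanen (2015): ``Wanna Get Away? Regression Discontinuity Estimation of Exam School Effects Away from the Cutoff,'' \emph{Journal of the American Statistical Association}, 110.

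\bibitem[Arkhangelsky and Rutgers(2025)]{AR2025}
Arkhangelsky, D., and W.~Rutgers (2025): ``Evaluating Local Policies in Centralized Markets,'' arXiv:2510.20032.

\bibitem[Azevedo and Leshno(2016)]{AL2016}
Azevedo, E., and J.~Leshno (2016): ``A Supply and Demand Framework for Two-Sided Matching Markets,'' \emph{Journal of Political Economy}, 124.

\bibitem[Bertanha(2020)]{B2020}
Bertanha, M. (2020): ``Regression Discontinuity Design with Many Thresholds,'' \emph{Journal of Econometrics}, 218.

\bibitem[Bertanha et~al.(2026)]{BHLMR2026}
Bertanha, M., M.~Henry, M.~Luflade, I.~Mourifi\'e, and G.~Razavi (2026): ``Roy Models in Centralized Assignment Mechanisms,'' arXiv:2611.36618.

\bibitem[Cattaneo et~al.(2021)]{CKTV2021}
Cattaneo, M., L.~Keele, R.~Titiunik, and G.~Vazquez-Bare (2021): ``Extrapolating Treatment Effects in Multi-Cutoff Regression Discontinuity Designs,'' \emph{Journal of the American Statistical Association}, 116.

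\bibitem[Daly and Zachary(1978)]{DZ1978}
Daly, A., and S.~Zachary (1978): ``Improved Multiple Choice Models,'' in \emph{Determinants of Travel Choice}, ed. by D.~Hensher and Q.~Dalvi, Saxon House.

\bibitem[Deaner and Kwon(2025)]{DK2025}
Deaner, B., and S.~Kwon (2025): ``Extrapolation in Regression Discontinuity Design Using Comonotonicity,'' arXiv:2507.00289.

\bibitem[D'Haultf{\oe}uille and Maurel(2013)]{DM2013}
D'Haultf{\oe}uille, X., and A.~Maurel (2013): ``Inference on an Extended Roy Model, with an Application to Schooling Decisions in France,'' \emph{Journal of Econometrics}, 174.

\bibitem[Dong and Lewbel(2015)]{DL2015}
Dong, Y., and A.~Lewbel (2015): ``Identifying the Effect of Changing the Policy Threshold in Regression Discontinuity Models,'' \emph{Review of Economics and Statistics}, 97.

\bibitem[Hastings et~al.(2013)]{HNZ2013}
Hastings, J., C.~Neilson, and S.~Zimmerman (2013): ``Are Some Degrees Worth More than Others? Evidence from College Admission Cutoffs in Chile,'' NBER Working Paper 19241.

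\bibitem[Heckman and Honor\'e(1990)]{HH1990}
Heckman, J., and B.~Honor\'e (1990): ``The Empirical Content of the Roy Model,'' \emph{Econometrica}, 58.

\bibitem[Hsu et~al.(2026)]{HLSU2026}
Hsu, Y.-C., Y.-Y.~Lee, S.~Shen, and T.~Ura (2026): ``Generalized Regression Discontinuity Extrapolation,'' arXiv:2612.25877.

\bibitem[Kirkeboen et~al.(2016)]{KLM2016}
Kirkeboen, L., E.~Leuven, and M.~Mogstad (2016): ``Field of Study, Earnings, and Self-Selection,'' \emph{Quarterly Journal of Economics}, 131.

\bibitem[Lee and Lewbel(2013)]{LL2013}
Lee, S., and A.~Lewbel (2013): ``Nonparametric Identification of Accelerated Failure Time Competing Risks Models,'' \emph{Econometric Theory}, 29.

\bibitem[McFadden(1981)]{M1981}
McFadden, D. (1981): ``Econometric Models of Probabilistic Choice,'' in \emph{Structural Analysis of Discrete Data with Econometric Applications}, ed. by C.~Manski and D.~McFadden, MIT Press.

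\bibitem[Otero et~al.(2021)]{OBD2021}
Otero, S., N.~Barahona, and C.~Dobbin (2021): ``Affirmative Action in Centralized College Admission Systems: Evidence from Brazil,'' working paper.

\bibitem[Williams(1977)]{W1977}
Williams, H. (1977): ``On the Formation of Travel Demand Models and Economic Evaluation Measures of User Benefit,'' \emph{Environment and Planning A}, 9.

\end{thebibliography}

\end{document}
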